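# SGD without Individual Smoothness: Optimal Sampling and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for SGD and its variance-reduced variants depend on the smoothness constants of the $n$ summands. Each of these can be $n$ times larger than the smoothness constant $L$ of the average $f$. We show that for convex summands they are not needed. A few Gaussian finite differences per summand produce a sampling whose variance is controlled by a bound $\Lambda\le dL$ on the trace of the Hessian of $f$. This yields a method that minimizes any convex finite sum with a smooth, $\mu$-strongly quasi-convex average using $\tilde O(n+\sqrt{n\Lambda/\mu})$ individual gradients. In particular, polylogarithmically many passes suffice whenever $n\ge dL/\mu$, however $f$ is split into convex pieces. We prove matching lower bounds for all randomized algorithms in an explicit range of parameters, and show that linear-span methods are polynomially slower. We also prove that every such sum admits a sampling with mini-batch size $O(d)$ under which plain SGD has the iteration complexity of gradient descent, up to logarithms. The analysis reverses the Bregman divergence in the expected smoothness inequality. Without this reversal, no bound of this kind on the expected smoothness constant holds.

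## 1 Introduction

Our subject is the finite sum problem
$$x^*=\arg\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{1}$$
The only assumption on the functions $f_i:\mathbb R^d\to\mathbb R$ is convexity. All other assumptions concern $f$. Write
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
We assume that $\nabla f$ is $L$-Lipschitz and that $f$ is $\mu$-strongly quasi-convex:
$$D_f(x^*,x)\ge\frac\mu2\|x-x^*\|^2\quad\text{for all }x.\tag{2}$$
Finally, $\Lambda$ denotes any number such that
$$\operatorname{tr}\nabla^2f(x)\le\Lambda\quad\text{for almost all }x.\tag{3}$$
This is no restriction, since $\Lambda=dL$ is always admissible.

Each $f_i$ is then $L_i$-smooth for some $L_i\le nL$ (Lemma A.1), and all the $L_i$ can be of order $nL$ at once (Example 2.1). We put $\bar L=\frac1n\sum_iL_i$. The notation $\tilde O$ hides factors logarithmic in $n$, $d$, $L/\mu$ and the relative accuracy.

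### 1.1 Background and contributions

**Complexity of finite sums.** Accelerated variance reduction with importance sampling solves (1) with $\tilde O(n+\sqrt{n\bar L/\mu})$ gradients, given the $L_i$ (Allen-Zhu, 2017; Qian et al., 2021). Wang and Zhang (2022) refine the dependence on unequal $L_i$. When the $L_i$ are of order $nL$, these bounds reduce to $n\sqrt{L/\mu}$, the cost of full-batch accelerated gradient descent. Cutting-plane methods need $\tilde O(nd)$ gradients (Lee et al., 2015). Leverage score sampling is faster for tall least squares problems and for linear models whose losses are comparable to quadratics (Agarwal et al., 2020).

*Contributions:* Theorem 3.1 solves (1) with
$$\tilde O\Big(n+\sqrt{n\min\{\Lambda,nL\}/\mu}\Big)$$
gradients, which for $\Lambda=dL$ is $\tilde O(n+\sqrt{n\min\{n,d\}L/\mu})$. To our knowledge, this is the first bound showing that sampling improves on $n\sqrt{L/\mu}$ for *arbitrary convex summands, in terms of $f$ alone*. For linear models one can always take $\Lambda\le\bar L$, and the ratio $\bar L/\Lambda$ can be of order $n$.

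**Expected smoothness and importance sampling.** Our starting point is the work of Gower et al. (2019). They reduced the analysis of SGD under any sampling to an expected smoothness constant $\mathcal L$ and a gradient noise $\sigma^2$, and then sought samplings that make both small. Building on Needell et al. (2016), their estimates give $\mathcal L\le L+\bar L/\tau$ for importance sampling with mini-batch size $\tau$. Other methods adapt the probabilities to local smoothness or to observed gradients (Vainsencher et al., 2015; Zhao et al., 2022). Their worst-case guarantees still involve the $L_i$.

*Contributions:* In its original form, $\mathcal L$ can be of order $n\Lambda/\tau$ for every nonnegative sampling. After swapping the arguments of the Bregman divergence, we obtain $\mathcal L=L+\tilde O(\Lambda/\tau)$ around any point, with probabilities computed from $\tilde O(n)$ gradients (Section 2). For every linear model, our bound at $x^*$ is within a logarithm of a lower bound that holds for all nonnegative samplings (Proposition 3.5).

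**Optimal mini-batch size.** Gower et al. (2019) optimized the mini-batch size of two standard samplings. When the noise is nonzero, their optimal size tends to $n$ as the target error tends to zero.

*Contributions:* If the sampling is optimized as well, mini-batches of size at most $3d+2$ remove the noise and give $\mathcal L=\tilde O(L)$ (Theorem 3.3). The size that optimizes our bound is read off the spectrum of the gradient covariance (Section 4). Unlike Theorem 3.1, this is an existence result, because the sampling depends on $x^*$.

**Lower bounds.** Woodworth and Srebro (2016) proved that $n+\sqrt{n\max_iL_i/\mu}$ is optimal, up to logarithms, in dimension much larger than $n$. Hannah et al. (2018) gained a logarithmic factor by breaking a span assumption.

*Contributions:* Theorem 5.1 matches Theorem 3.1 up to logarithms, including when $d\ll n$. It covers $\Lambda/\mu\le n^3$ and, in a fixed dimension, up to about $\min\{n,d^{1/3}\}$ passes. It also gives problems that we solve with $\tilde O(n)$ gradients and on which linear-span methods need $\Omega(n^{4/3})$.

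### 1.2 Stochastic reformulation

We use the formalism of Gower et al. (2019). A *sampling vector* is a random $v\in\mathbb R^n$ with $\mathbb E v_i=1$ for all $i$. It defines $f_v=\frac1n\sum_iv_if_i$, whose expectation is $f$. The mini-batch is $S=\{i:v_i\ne0\}$, and the gradient noise is $\sigma^2=\mathbb E\|\nabla f_v(x^*)\|^2$. In *independent sampling* with probabilities $p_i\in(0,1]$, the entries are independent, and $v_i$ equals $1/p_i$ with probability $p_i$ and $0$ otherwise.

Throughout, $X$ is a known closed convex set of diameter at most $R$ that contains the starting point $x^0$ and $x^*$. A large ball will do, since $R$ enters only through logarithms. Plain SGD is the iteration
$$x^{k+1}=\Pi_X\big(x^k-\gamma\nabla f_{v^k}(x^k)\big),\tag{4}$$
where $\Pi_X$ is the projection onto $X$ and the $v^k$ are independent copies of $v$.

## 2 Reverse Expected Smoothness

### 2.1 Expected smoothness and its reverse

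The expected smoothness condition of Gower et al. (2019) reads
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le2\mathcal L\,D_f(x,x^*).\tag{5}$$
No choice of sampling bounds this constant in terms of $\Lambda$. To see this, we use the one-sided Huber function
$$\phi_b(t)=\max_{0\le s\le b}\{st-s^2/2\},$$
whose derivative is $t$ clipped to $[0,b]$.

**Example 2.1.** Let $n\ge3$ and $b=n^{-2}$. Let $a_1,\dots,a_n$ be equally spaced on the unit circle of $\mathbb R^2$, and put
$$f_i(x)=n\,\phi_b(\langle a_i,x\rangle-1)+\frac{b^2}2\|x\|^2.$$
Then $L=\Lambda=3$ are admissible, while every $L_i$ is at least $n$. Any nonnegative sampling vector with $\mathbb E|S|\le\tau$ that satisfies (5) for $\|x\|\le2$ has $\mathcal L\ge n/(4\tau)$. Appendix B gives the verification.

We therefore swap the arguments of $D_f$.

**Definition 2.2.** A sampling vector satisfies *reverse expected smoothness* at $w\in X$, with constants $(\mathcal L,\nu)$, if
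$$\mathbb E\|\nabla f_v(x)-\nabla f_v(w)\|^2\le2\mathcal L\,D_f(w,x)+\nu\quad\text{for all }x\in X.\tag{6}$$

The slack $\nu$ will be made negligible at logarithmic cost. Analyses of Katyusha use similar inequalities for *all* pairs of points (Allen-Zhu, 2017; Qian et al., 2021, Assumption 3.3), and hence cover both orders of the arguments. It is essential here that the anchor $w$ is fixed and that the sampling may depend on it.

### 2.2 Curvature probes

For $Z\sim\mathcal N(0,I_d)$, define
$$\Lambda(w)=\sup_{\rho>0}\ \mathbb E\operatorname{tr}\nabla^2f(w+\rho Z)\ \le\ \Lambda,$$
$$s_i(\rho,Z)=\frac{\langle\nabla f_i(w+\rho Z)-\nabla f_i(w-\rho Z),Z\rangle}{2\rho}.$$
Given a resolution $r\in(0,R]$ and a failure probability $\zeta\in(0,1)$, set
$$J=1+\lceil\log_2(2R/r)\rceil,\qquad m=\lceil14\log(nJ/\zeta)\rceil,\qquad\rho_j=2^jr.$$
To *probe at $w$* means to draw independent standard Gaussian vectors $Z_1,\dots,Z_m$ and compute the scores
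$$\ell_i=\frac{64}m\sum_{j=0}^{J-1}\sum_{t=1}^ms_i(\rho_j,Z_t),\qquad i=1,\dots,n.\tag{7}$$
This costs $2nmJ$ gradients.

The quantity $s_i$ is a finite-difference form of Hutchinson's (1989) trace estimator. Sampling summands by their average size at random points also appears in the sparsification of sums of norms by Jambulapati et al. (2023). Our summands are neither symmetric nor homogeneous, which is why we probe at every scale.

### 2.3 Key lemma and its consequence for sampling

The scores can be far smaller than the $L_i$. Seen from the anchor, they nevertheless act as smoothness constants.

**Lemma 2.3.** *Let $w\in X$. The scores are nonnegative, and $\mathbb E\frac1n\sum_i\ell_i\le64J\Lambda(w)$. With probability at least $1-\zeta$, simultaneously for all $i$ and all $x\in X$,*
$$\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2\ell_i\,D_{f_i}(w,x)+\frac{\ell_i^2r^2}4.\tag{8}$$

*Proof.* By Lemma A.1(ii), $\mathbb Es_i(\rho,Z)=\mathbb E\operatorname{tr}\nabla^2f_i(w+\rho Z)$. Averaging over $i$ gives the bound on the mean.

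Fix $i$. Put $\varphi(u)=D_{f_i}(w+u,w)$ and $W(\rho)=\max_{\|u\|\le\rho}\varphi(u)$. The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. Hence $\langle\nabla\varphi(u),u\rangle\ge\varphi(u)$, which gives
$$2\rho^2s_i(\rho,Z)\ge\varphi(\rho Z)+\varphi(-\rho Z)\ge0.\tag{9}$$

We first show that one probe detects $W(\rho)$ with constant probability. Suppose $W(\rho)>0$ is attained at $u_0$. Then $\nabla\varphi(u_0)\ne0$; let $e$ be the unit vector in its direction. If $\langle e,u\rangle\ge\rho$, then
$$\varphi(u)\ge\varphi(u_0)+\langle\nabla\varphi(u_0),u-u_0\rangle\ge W(\rho).$$
By (9), $s_i(\rho,Z)\ge W(\rho)/(2\rho^2)$ whenever $|\langle e,Z\rangle|\ge1$. This event has probability above $0.317$. By Hoeffding's inequality, it occurs for at least $m/8$ of the $Z_t$, except with probability at most $\exp(-2m\cdot0.192^2)\le\zeta/(nJ)$. Thus, with probability at least $1-\zeta$, for all $i$ and all $0\le j<J$,
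$$W(\rho_j)\le\ell_i\rho_j^2/4.\tag{10}$$

Assume (10) and take $x\in X$. Let $g=\nabla f_i(x)-\nabla f_i(w)$, which we may suppose is nonzero, and let $B=D_{f_i}(w,x)$. Lemma A.1(iii) with $u=\rho_jg/\|g\|$ gives
$$\rho_j\|g\|\le B+\ell_i\rho_j^2/4.\tag{11}$$
We have $B\le B+D_{f_i}(x,w)=\langle g,x-w\rangle\le R\|g\|$ and $\rho_{J-1}\ge2R$. So there is a smallest $j<J$ with $\rho_j\ge2B/\|g\|$. For this $j$, (11) gives $\|g\|\le\ell_i\rho_j/2$. If $j=0$, then $\|g\|^2\le\ell_i^2r^2/4$. Otherwise $\rho_j<4B/\|g\|$, and so $\|g\|^2\le2\ell_iB$. ∎

**Corollary 2.4.** *Suppose (8) holds. Let $A>0$, and let $p_i\in(0,1]$ satisfy $p_i\ge\min\{1,\ell_i/(nA)\}$. Then for all $x\in X$,*
$$\frac1{n^2}\sum_i\frac{1-p_i}{p_i}\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2A\,D_f(w,x)+\frac{nA^2r^2}4.\tag{12}$$

*Proof.* Terms with $p_i=1$ vanish. The others have $\ell_i\le nAp_i$, so by (8) each is at most $\frac{2A}nD_{f_i}(w,x)+A^2r^2/4$. Sum over $i$, using $D_{f_i}\ge0$. ∎

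The left side of (12) is the variance of $\nabla f_v(x)-\nabla f_v(w)$ under independent sampling. Its mean has squared norm at most $2LD_f(w,x)$. Taking $A=\sum_i\ell_i/(n\tau)$ therefore gives (6) with expected mini-batch size $O(\tau)$ and with a constant $\mathcal L=L+A$ whose mean is at most $L+64J\Lambda/\tau$.

## 3 Convergence Analysis

### 3.1 Main result

We insert the probes into loopless Katyusha (Kovalev et al., 2020; Qian et al., 2021). The iteration and the form of the Lyapunov function come from those papers. The new element is that the sampling is rebuilt at each anchor.

For a target error $0<\epsilon\le LR^2$, set
$$\theta=\frac12\sqrt{\frac\mu L},\qquad q=\max\Big\{\theta,\ \frac12\sqrt{\min\Big\{1,\frac\Lambda{nL}\Big\}}\Big\},$$
$$K=\Big\lceil\frac3\theta\log\frac{6LR^2}\epsilon\Big\rceil,\qquad r^2=\frac{\theta\epsilon}{2nL},\qquad\zeta=\frac\epsilon{6(K+1)LR^2}.$$
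Since (2) implies $\mu\le L$, we have $\theta\le q\le1/2$. To *refresh at $w$* means to compute $\nabla f(w)$, probe at $w$, and set
$$p_i=\min\Big\{1,\ q+\frac{\ell_i}{nqL}\Big\}.$$

**Algorithm 1.** Put $y^0=z^0=w^0=x^0$ and refresh at $w^0$. For $k=0,\dots,K-1$:

1. Set $x^k=\theta z^k+qw^k+(1-\theta-q)y^k$.
2. Draw $v^k$ by independent sampling with the current $p_i$, and set $g^k=\nabla f(w^k)+\nabla f_{v^k}(x^k)-\nabla f_{v^k}(w^k)$.
3. Set $z^{k+1}=\arg\min_{z\in X}\big\{\langle g^k,z\rangle+\frac\mu2\|z-x^k\|^2+L\theta\|z-z^k\|^2\big\}$.
4. Set $y^{k+1}=x^k+\theta(z^{k+1}-z^k)$.
5. With probability $q$, set $w^{k+1}=y^k$ and refresh at $w^{k+1}$. Otherwise set $w^{k+1}=w^k$.

Step 3 is a single projection onto $X$.

**Theorem 3.1.** *Let the $f_i$ be convex, and let $f$ be $L$-smooth and satisfy (2) and (3). Algorithm 1 gives*
$$\mathbb E\Big[f(y^K)-f(x^*)+\frac\mu4\|z^K-x^*\|^2\Big]\le\epsilon$$
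*after $K=O\big(\sqrt{L/\mu}\,\log(6LR^2/\epsilon)\big)$ iterations. The expected number of individual gradients, including all probes, is*
$$O\bigg(\Big(n+\sqrt{\frac{n\min\{\Lambda,nL\}}\mu}\Big)\log^3\frac{2nL^2R^2}{\mu\epsilon}\bigg).\tag{13}$$

*Proof.* All iterates lie in $X$, because $y^{k+1}=\theta z^{k+1}+qw^k+(1-\theta-q)y^k$. We drop the index $k$ and mark the next iterate by $+$.

Since $\mu=4L\theta^2$, the objective in step 3 is $2L\theta(1+2\theta)$-strongly convex. Comparing its values at $z^+$ and $x^*$ gives
$$\langle g,z^+-z\rangle+L\theta\|z^+-z\|^2+L\theta(1+2\theta)\|z^+-x^*\|^2\le\langle g,x^*-z\rangle+\frac\mu2\|x-x^*\|^2+L\theta\|z-x^*\|^2.$$
Smoothness of $f$ and Young's inequality give
$$f(y^+)\le f(x)+\theta\langle g,z^+-z\rangle+L\theta^2\|z^+-z\|^2+\frac1{2L}\|g-\nabla f(x)\|^2.$$
Adding $\theta$ times the first inequality to the second, we obtain
$$\begin{aligned}f(y^+)+\frac\mu4(1+2\theta)\|z^+-x^*\|^2\le{}&f(x)+\theta\langle g,x^*-z\rangle+\frac{\theta\mu}2\|x-x^*\|^2\\&+\frac\mu4\|z-x^*\|^2+\frac1{2L}\|g-\nabla f(x)\|^2.\end{aligned}\tag{14}$$

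Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Then $\mathbb E_kg=\nabla f(x)$. Step 1 gives
$$\theta(x^*-z)=\theta(x^*-x)+q(w-x)+(1-\theta-q)(y-x).$$
By (2) and convexity, the first three terms on the right of (14) therefore have conditional mean at most
$$\theta f(x^*)+q\big(f(w)-D_f(w,x)\big)+(1-\theta-q)f(y).$$
Suppose the current scores satisfy (8). Then (12) with $A=qL$ gives
$$\frac1{2L}\mathbb E_k\|g-\nabla f(x)\|^2\le qD_f(w,x)+\frac{nLr^2}8.$$
The two Bregman terms cancel. This is the step that needs exactly the order of arguments in (6).

Let $c=1+\theta/(2q)\le3/2$, and define
$$\Psi=\big(f(y)-f(x^*)\big)+c\big(f(w)-f(x^*)\big)+\frac\mu4(1+2\theta)\|z-x^*\|^2.$$
Using $\mathbb E_kf(w^+)=(1-q)f(w)+qf(y)$, we get
$$\begin{aligned}\mathbb E_k\Psi^+&\le\Big(1-\frac\theta2\Big)\big(f(y)-f(x^*)\big)+\Big(c-\frac\theta2\Big)\big(f(w)-f(x^*)\big)+\frac\mu4\|z-x^*\|^2+\frac{nLr^2}8\\&\le\Big(1-\frac\theta3\Big)\Psi+\frac{nLr^2}8.\end{aligned}$$

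Let $G_k$ be the event that (8) held at every refresh made before iteration $k$. These events decrease, so
$$\mathbb E[\Psi^{k+1}\mathbf 1_{G_{k+1}}]\le(1-\theta/3)\,\mathbb E[\Psi^k\mathbf 1_{G_k}]+nLr^2/8.$$
Moreover $\mathbb P(G_K^c)\le(K+1)\zeta$, and $0\le\Psi\le2LR^2$ always. Hence
$$\mathbb E\Psi^K\le2LR^2e^{-\theta K/3}+\frac{3nLr^2}{8\theta}+2LR^2(K+1)\zeta\le\epsilon.$$

It remains to count gradients. By Lemma 2.3, each mini-batch has expected size at most $\min\{n,\ qn+64J\Lambda/(qL)\}$. If $\Lambda\le nL$, then $\Lambda/(qL)\le4qn$. Otherwise $n=2qn$. In both cases the expected size is $O(Jqn)$. There are $1+qK$ refreshes on average, each costing $n(1+2mJ)$. The total is $O(mJ\,qnK)$. Since
$$qn/\theta=\max\big\{n,\ \sqrt{n\min\{\Lambda,nL\}/\mu}\big\},$$
this proves (13). ∎

**Remark 3.2.**

(i) The convergence proof uses only that $g^k$ is unbiased and obeys the variance bound. So if each summand is a convex loss plus a common ridge term, the ridge term can be differentiated exactly and left out of the probes. Then $\Lambda$ refers to the average loss alone.

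(ii) For general summands, $\Lambda$ may exceed $\bar L$. If the $L_i$ are known, (8) remains true with $\min\{\ell_i,L_i\}$ in place of $\ell_i$. One may then replace $\Lambda$ by $\min\{\Lambda,\bar L\}$ in $q$ and in (13).

### 3.2 Bounding $\mathcal L$ and $\sigma^2$ for plain SGD

We now ask how small one sampling can make both constants. Let $\Lambda_*=\Lambda(x^*)$. Let $L_*\le L$ be the least constant with $f(x)-f(x^*)\le\frac{L_*}2\|x-x^*\|^2$ for all $x$. Put $h_i=\nabla f_i(x^*)$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\frac1n\sum_ih_ih_i^\top$.

**Theorem 3.3.** *For every integer $\tau\ge1$ and every $r\in(0,R]$, there is a nonnegative sampling vector with $|S|\le3\tau+2$ that satisfies (6) at $x^*$ with*
$$\mathcal L=L_*+\frac{512J\Lambda_*}\tau,\qquad\nu=n\mathcal L^2r^2,$$
*and whose gradient noise satisfies*
$$\sigma^2\le\frac4\tau\sum_{j>\tau}\lambda_j.$$
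*In particular, $\tau=d$ gives $\sigma=0$ and $\mathcal L\le513JL$.*

The proof is in Appendix C. The reversed inequality serves SGD as well as the original one does.

**Corollary 3.4.** *Let $0<\epsilon\le R^2$. Take the sampling of Theorem 3.3 with $r=\mu\epsilon/(5000\,ndLR)$, and let $\gamma=\min\{1/(4\mathcal L),\ \mu\epsilon/(12\sigma^2)\}$. The iterates (4) satisfy $\mathbb E\|x^k-x^*\|^2\le\epsilon$ once*
$$k\ge\max\Big\{\frac{8\mathcal L}\mu,\ \frac{24\sigma^2}{\mu^2\epsilon}\Big\}\log\frac{3R^2}\epsilon.\tag{15}$$

*Proof.* Put $D=D_f(x^*,x^k)$. Then $\langle\nabla f(x^k),x^k-x^*\rangle\ge D$, and (6) gives $\mathbb E_k\|\nabla f_{v^k}(x^k)\|^2\le4\mathcal LD+2\nu+2\sigma^2$. The projection is nonexpansive and $4\gamma\mathcal L\le1$, so
$$\mathbb E_k\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma D+2\gamma^2(\sigma^2+\nu).$$
We have $\gamma\mu\le1$ by Lemma A.1(iv). Applying (2) and unrolling gives
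$$\mathbb E\|x^k-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^kR^2+\frac{4\gamma\sigma^2}\mu+\frac{n\mathcal Lr^2}\mu.$$
The first two terms are at most $\epsilon/3$ each. So is the third, because $\mathcal L\le513JdL$ and $J\le3R/r$. ∎

For linear models, the two terms of $\mathcal L$ are necessary on every single instance.

**Proposition 3.5.** *Suppose each $f_i$ depends on $x$ only through a linear form $\langle a_i,x\rangle$. Let $v$ be a nonnegative sampling vector with $\mathbb E|S|\le\tau$. If (5), or (6) with $w=x^*$ and $\nu=0$, holds on all of $\mathbb R^d$, then*
$$\mathcal L\ge\tfrac12\max\{L_*,\ \Lambda_*/\tau\}.$$

The proof is in Appendix D. Theorem 3.3 attains this value within a factor $O(J)$, on $X$ and with the slack $\nu$.

## 4 Optimal Mini-Batch Size

**Plain SGD.** Multiplying (15) by $3\tau+2$ gives the total complexity
$$\tilde O\Big(\frac{\Lambda_*+\tau L_*}\mu+\frac1{\mu^2\epsilon}\sum_{j>\tau}\lambda_j\Big).$$
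Raising $\tau$ by one adds $L_*/\mu$ to the expression inside and removes $\lambda_{\tau+1}/(\mu^2\epsilon)$. It is therefore minimized at
$$\tau^*=\max\big\{1,\ \#\{j:\lambda_j>\mu L_*\epsilon\}\big\}.$$
As in Gower et al. (2019), the optimum is $1$ for zero noise and grows with the noise. Here it stops at $d$ instead of $n$, and the total complexity never exceeds $\tilde O(dL/\mu)$.

**The accelerated method.** Algorithm 1 uses mini-batches of expected size
$$\tilde O\Big(n\sqrt{\mu/L}+\sqrt{n\min\{n,\Lambda/L\}}\Big).$$
When $\Lambda=dL$ and $L/\mu\ge n/d$, this is $\tilde O(\sqrt{nd})$. Mini-batches of that size already give the iteration count of full-batch accelerated gradient descent.

## 5 Lower Bounds

Consider a randomized algorithm that starts at $x^0=0$ and knows only $n,d,L,\mu,\Lambda$ and $\|x^*\|$. It makes at most $T$ adaptive queries $(i,x)$, each answered by $f_i(x)$ and $\nabla f_i(x)$, and returns a point $\hat x$. It *succeeds* on an instance if
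$$\mathbb P\big(\|\hat x-x^*\|^2<\|x^*\|^2/32\big)>2/3.$$
By Markov's inequality, Algorithm 1 with a suitable $\epsilon$ succeeds when stopped at a constant multiple of its expected cost.

A *linear-span method* keeps its query points and its output in the span of the gradients received so far. This includes SGD, SVRG and Katyusha with any adaptive rule for choosing indices and stepsizes.

**Theorem 5.1.** *There is a universal $c>0$ such that the following hold for $n\ge2$, even when every $f_i$ is $\mu$-strongly convex.*

*(i) Let $d\ge1$ and $L\ge\mu$. To succeed on all instances in $\mathbb R^d$ with $L$-smooth average, an algorithm needs*
$$T\ge c\bigg(n+\min\Big\{\sqrt{\frac{n\min\{n,d\}L}{\mu\log n}},\ \ n\Big(\frac d{\log n}\Big)^{1/3},\ \ n^2\Big\}\bigg).$$

*(ii) Let $1\le\Lambda/\mu\le n^3$. To succeed on all instances satisfying (3), in all dimensions, an algorithm needs*
$$T\ge c\Big(n+\sqrt{\frac{n\Lambda}{\mu\log n}}\Big).$$

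*(iii) To succeed on all instances with $d\le2n^{1/3}$ and $\Lambda=5n\mu$, a linear-span method needs $T\ge cn^{4/3}$.*

The proof is in Appendix E. Part (i) matches Theorem 3.1 whenever its first term attains the minimum. We do not determine the complexity outside the stated ranges.

On the class in part (iii), Theorem 3.1 needs $\tilde O(n)$ gradients. So no reweighting based only on gradients seen along the trajectory can replace the probes.

## 6 An Example: Robust Regression

A large gap between $\Lambda$ and $\bar L$ arises when a loss has a kink. Let $(a_i,b_i)$ be i.i.d. with $\|a_i\|=1$ and $d\le n$. Suppose $b_i$ has a conditional density, given $a_i$, that is bounded by $\beta$. Put
$$f_i(x)=\psi(\langle a_i,x\rangle-b_i)+\frac\mu2\|x\|^2,\qquad\psi(t)=\max_{|s|\le1}\{st-\eta s^2/2\}.$$
The Huber loss $\psi$ is within $\eta/2$ of $|t|$, so $\eta=\epsilon$ solves regularized least absolute deviations to accuracy $O(\epsilon)$. Every $L_i$ equals $\mu+1/\eta$. Classical importance sampling is thus uniform, and the Katyusha bound is $\tilde O(n+\sqrt{n/(\mu\eta)})$.

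At a given $x$, the loss has curvature only for data in the slab $\{(a,b):|\langle a,x\rangle-b|\le\eta\}$. Each slab has probability at most $2\beta\eta$, and the slabs have VC dimension $O(d)$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $1-1/n$, every set $B$ in a class of VC dimension $V$ contains at most $2n\,\mathbb P(B)+O(V\log n)$ sample points. With that probability we may therefore take
$$L=\Lambda=O\Big(\beta+\frac{d\log n}{n\eta}+d\mu\Big).$$
Theorem 3.1 now gives
$$\tilde O\Big(n+\sqrt{n\beta/\mu}+\sqrt{d/(\mu\eta)}\Big).$$
In the term that grows with the required accuracy, $d$ has replaced $n$.

# Appendix

## A Elementary Results

**Lemma A.1.** *Under the assumptions of Section 1, the following hold.*

*(i) Each $f_i$ is differentiable and $nL$-smooth.*

*(ii) For $Z\sim\mathcal N(0,I_d)$, we have $\mathbb E[\nabla f_i(w+\rho Z)Z^\top]=\rho\,\mathbb E\nabla^2f_i(w+\rho Z)$.*

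*(iii) For every differentiable convex $F$ and all $x,w,u$,*
$$\langle\nabla F(x)-\nabla F(w),u\rangle\le D_F(w,x)+D_F(w+u,w).$$

*(iv) We have $L_*\ge\mu$ and $\|\nabla f(x)\|^2\le2L_*D_f(x^*,x)$.*

*Proof.* (i) The set $\partial f(x)=\frac1n\sum_i\partial f_i(x)$ is a singleton, so each $\partial f_i(x)$ is one. Also
$$0\le D_{f_i}(y,x)\le nD_f(y,x)\le\frac{nL}2\|y-x\|^2,$$
which implies $nL$-smoothness (Nesterov, 2004, Theorem 2.1.5).

(ii) This is Gaussian integration by parts, which applies because $\nabla f_i$ is Lipschitz.

(iii) The right side minus the left side equals $D_F(w+u,x)\ge0$.

(iv) By (2), the derivative of $t\mapsto(f(x^*+tu)-f(x^*))/t$ is at least $\mu\|u\|^2/2$. Integrating over $(0,1]$ gives $L_*\ge\mu$. For the second claim, apply (iii) with $F=f$, $w=x^*$ and $u=\nabla f(x)/L_*$. ∎

We also use the following consequence of the Cauchy–Schwarz inequality. Every sampling vector satisfies
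$$\mathbb Ev_i^2\ge1/\mathbb P(i\in S).\tag{16}$$

## B Proof of the Claims in Example 2.1

Clearly $x^*=0$, $\nabla f_i(0)=0$ and $L_i\ge n$.

Let $\|x\|\ge1$, and let $a_i\ne a_j$ lie in the same closed half-plane bounded by the line $\mathbb Rx$. Since $\cos s-\cos t\ge1-\cos(t-s)$ for $0\le s\le t\le\pi$,
$$|\langle a_i-a_j,x\rangle|\ge1-\cos(2\pi/n)\ge8/n^2>b.$$
Hence at most two of the numbers $\langle a_i,x\rangle$ lie in $[1,1+b]$. It follows that $\operatorname{tr}\nabla^2f\le2+2b^2\le3$ almost everywhere.

Choose $i$ with $\mathbb P(i\in S)\le\tau/n$, and let $x=(1+b)a_i$. The inequality above gives $\langle a_j,x\rangle<1$ for $j\ne i$. So $f(x)-f(0)\le2b^2$, while $\|\nabla f_v(x)\|\ge v_ib$. By (5) and (16), $b^2n/\tau\le4\mathcal Lb^2$. ∎

## C Proof of Theorem 3.3

We remove the noise by balanced sampling, an idea from survey statistics (Deville and Tillé, 2004). The next lemma is a second-moment version of Bansal's (2019) sub-isotropic rounding. Its first step is due to Bansal and Garg (2017). We include a proof.

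**Lemma C.1.** *Let $p\in[0,1]^n$, and let $V\subseteq\mathbb R^n$ be a subspace of codimension at most $s$. There is a random $P\in[0,1]^n$ with*
$$\mathbb EP=p,\qquad\operatorname{Cov}P\preceq2\operatorname{Diag}\big(p_i(1-p_i)\big),$$
*such that almost surely $P-p\in V$ and at most $2s$ entries of $P$ lie in $(0,1)$.*

*Proof.* Let $I$ be a set of more than $2s$ indices. Let $V_I$ consist of the vectors of $V$ supported on $I$, so that $\dim V_I>|I|/2$. We claim there is $U\succeq0$ of trace one, with range in $V_I$, such that $U\preceq2\operatorname{Diag}U$.

Suppose not. Apply the minimax theorem to $\langle Y,U-2\operatorname{Diag}U\rangle$, where $Y\succeq0$ ranges over the trace-one matrices on $\mathbb R^I$. It yields $Y\succeq0$ with
$$u^\top Yu>2u^\top(\operatorname{Diag}Y)u\quad\text{for all unit }u\in V_I.$$
After adding a small multiple of the identity, we may assume that $\operatorname{Diag}Y$ is invertible. The matrix $(\operatorname{Diag}Y)^{-1/2}Y(\operatorname{Diag}Y)^{-1/2}$ is positive semidefinite with trace $|I|$, yet it has more than $|I|/2$ eigenvalues above $2$. This contradiction proves the claim.

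Now consider all laws on $[0,1]^n\cap(p+V)$ with mean $p$ and $\operatorname{Cov}P\preceq2\operatorname{Diag}(\operatorname{Cov}P)$. This set is weakly compact and contains the point mass at $p$. Choose a law in it that maximizes $\operatorname{tr}\operatorname{Cov}P$.

Suppose that more than $2s$ entries are fractional with positive probability. Then there are a set $I$ as above and $\eta>0$ such that
$$E=\{P_i\in[\eta,1-\eta]\text{ for all }i\in I\}$$
has positive probability. Let $\xi$ be an independent vector of random signs. For small $t>0$, the vector $P+t\mathbf 1_EU^{1/2}\xi$ stays in $[0,1]^n\cap(p+V)$ and has mean $p$. Its covariance is $\operatorname{Cov}P+t^2\mathbb P(E)U$, which contradicts maximality.

Finally, $\operatorname{Var}P_i\le p_i(1-p_i)$ because $P_i\in[0,1]$. ∎

*Proof of Theorem 3.3.* Apply Lemma 2.3 at $x^*$ with $\zeta=1/4$. By Markov's inequality, some outcome satisfies both (8) and $\frac1n\sum_i\ell_i\le128J\Lambda_*$. Fix such scores. Note that $\Lambda_*>0$, since $f$ is not affine. Set
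$$A=\frac{256J\Lambda_*}\tau,\qquad p_i=\min\Big\{1,\ \frac\tau{2n}+\frac{\ell_i}{nA}\Big\},$$
so that $\sum_ip_i\le\tau$.

Let $Q$ be the projection onto the span of the top $\min\{\tau,d\}$ eigenvectors of $\frac1n\sum_ih_ih_i^\top$. Apply Lemma C.1 with $s=\tau+1$ and
$$V=\Big\{u:\ \sum_iu_i=0,\ \ \sum_i\frac{u_i}{p_i}Qh_i=0\Big\}.$$
Put $v_i=P_i/p_i$. This is a nonnegative sampling vector. At most $\tau$ entries of $P$ equal $1$ and at most $2\tau+2$ are fractional, so $|S|\le3\tau+2$. For all vectors $g_1,\dots,g_n$, the covariance bound gives
$$\mathbb E\Big\|\frac1n\sum_i(v_i-1)g_i\Big\|^2\le\frac2{n^2}\sum_i\frac{1-p_i}{p_i}\|g_i\|^2.\tag{17}$$

Take $g_i=\nabla f_i(x)-h_i$. By (17), (12) and Lemma A.1(iv),
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le(2L_*+4A)D_f(x^*,x)+nA^2r^2/2.$$
This implies (6) with the stated constants.

Since $\sum_ih_i=0$ and $P-p\in V$, we have $\nabla f_v(x^*)=\frac1n\sum_i(v_i-1)(h_i-Qh_i)$. Every $p_i<1$ is at least $\tau/(2n)$, so (17) gives
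$$\sigma^2\le\frac4{n\tau}\sum_i\|h_i-Qh_i\|^2=\frac4\tau\sum_{j>\tau}\lambda_j.\qquad∎$$

## D Proof of Proposition 3.5

The two Bregman divergences between $x$ and $x^*$ are nonnegative and sum to $\langle\nabla f(x),x-x^*\rangle$. Either hypothesis therefore gives
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le2\mathcal L\langle\nabla f(x),x-x^*\rangle.\tag{18}$$
By Jensen's inequality, $\|\nabla f(x)\|\le2\mathcal L\|x-x^*\|$. Integrating along rays from $x^*$ gives $L_*\le2\mathcal L$.

Fix $\rho>0$ and let $H_i=\mathbb E\nabla^2f_i(x^*+\rho Z)$. Each $H_i$ is positive semidefinite of rank at most one. Thus $\|H_i\|_F=\operatorname{tr}H_i$ and $\langle H_i,H_j\rangle\ge0$. Put $t=\frac1n\sum_i\operatorname{tr}H_i$.

Substitute $x=x^*+\rho Z$ in (18) and average over $Z$. By Lemma A.1(ii), the right side becomes $2\mathcal L\rho^2t$. On the left, apply Bessel's inequality to the orthonormal coordinates of $Z$. The left side is then at least
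$$\rho^2\,\mathbb E\Big\|\frac1n\sum_iv_iH_i\Big\|_F^2\ge\frac{\rho^2}{n^2}\sum_i\frac{(\operatorname{tr}H_i)^2}{\mathbb P(i\in S)}\ge\frac{\rho^2t^2}\tau.$$
Here we used $v\ge0$, (16) and the Cauchy–Schwarz inequality. Hence $\mathcal L\ge t/(2\tau)$. Take the supremum over $\rho$. ∎

## E Proof of Theorem 5.1

We split a chain of the type in Nesterov (2004) among the summands, as Han et al. (2024) do. The randomly rotated thresholds follow Nemirovski (1994) and Woodworth and Srebro (2016). Shielding a construction from distant queries by a wall is an idea of Bubeck et al. (2019). Our wall must also keep every summand convex while adding little curvature to the average.

**Proposition E.1.** *Let $N$ be even with $2\le N\le n/2$. Let $\delta>0$ with $\delta^2\le1/(18N^3)$, and let $d\ge N+1$. There is a random instance with $1$-strongly convex summands for which*
$$L=N^2(5+n\delta^2),\qquad\Lambda=d+dnN^2\delta^2+3N^3\tag{19}$$
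*are admissible, and which has the following property. Suppose an algorithm makes $T\le nN/64$ queries, and either $d\delta^2\ge64\log n$ or it is a linear-span method. Then $\|\hat x-x^*\|^2\ge\|x^*\|^2/32$ with probability at least $1/2$.*

*Proof.* **The instance.** Draw a uniformly random orthonormal system $a_0,\dots,a_N$. Independently, draw distinct uniformly random indices $i_1,\dots,i_N$. Define
$$\omega(x)=1+\max_{\|u\|\le1}\Big\{\langle u,x\rangle-\frac{\|u\|}2-\frac{\|u\|^2}2\Big\}.$$
This function is radial, convex and $1$-Lipschitz. It is $1$-smooth because $\omega-1$ is the conjugate of a $1$-strongly convex function. It satisfies $\omega(x)\ge\|x\|$, and it equals $1$ for $\|x\|\le1/2$.

Put $\xi_j(x)=\langle a_{j-1}-a_j,x\rangle-\delta\omega(x)$, and call $\phi_\delta(\xi_j)$ *link $j$*. Define numbers $t_j$ and $s_j$ backwards by
$$t_N=\delta,\qquad s_j=\sum_{l=j}^Nt_l,\qquad t_{j-1}=t_j+\delta+s_j/N^2.$$
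The summands are
$$f_i(x)=\frac12\|x\|^2-s_0\langle a_0,x\rangle+nN^2\Big(\delta^2\omega(x)+\sum_{j:\,i_j=i}\phi_\delta(\xi_j(x))\Big).$$
Each contains at most one link. Each is $1$-strongly convex, because
$$\delta^2\omega(x)+\phi_\delta(\xi_j(x))=\max_{0\le s\le\delta}\big\{s\langle a_{j-1}-a_j,x\rangle+\delta(\delta-s)\omega(x)-s^2/2\big\}$$
is a maximum of convex functions.

**Curvature of the average.** The function $\xi_j$ is concave, and $\phi_\delta$ is nondecreasing and $1$-smooth. Hence $D_f(x+u,x)\le\frac12u^\top M(x)u$, where
$$M(x)=(1+nN^2\delta^2)I+N^2\sum_{j=1}^N\nabla\xi_j(x)\nabla\xi_j(x)^\top.$$
The matrix with columns $\nabla\xi_j(x)$ has operator norm at most $2+\delta\sqrt N\le2.12$. Each column has squared norm at most $(\sqrt2+\delta)^2\le3$. Bounding the norm and the trace of $M(x)$ gives (19).

**The minimizer.** Backward induction gives
$$(N-j+1)\delta\le t_j\le(2(N-j)+1)\delta.\tag{20}$$
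Indeed, for $j\ge1$ the upper bounds on $t_j,\dots,t_N$ imply $s_j\le N^2\delta$, and so $\delta\le t_{j-1}-t_j\le2\delta$.

Let $C(k)=\sum_{l=0}^k(2l+1)^2=(k+1)(2k+1)(2k+3)/3$. The point $x^*=\sum_jt_ja_j$ satisfies
$$\|x^*\|^2\le\delta^2C(N)\le\tfrac43(N+1)^3\delta^2\le\tfrac14.$$
So $\omega(x^*)=1$, $\nabla\omega(x^*)=0$ and $\xi_j(x^*)=s_j/N^2\in[0,\delta]$. Therefore
$$\nabla f(x^*)=\sum_{j=0}^Nt_ja_j-s_0a_0+\sum_{j=1}^Ns_j(a_{j-1}-a_j)=0,$$
and $x^*$ is the minimizer.

**A simulated oracle.** Fix the algorithm's random seed. Keep a counter $p$, initially $0$. On a query $(i,x)$, first increase $p$ by one if $p<N$ and $i=i_{p+1}$. Then answer using $f_i$ with all links $j>p$ deleted.

Let $x_t$ be the $t$-th query point of this simulated run, and let $p_t$ be the counter just before that query. Treat the output as $x_{T+1}$. Define the event
$$G=\big\{|\langle a_j,x_t\rangle|\le\delta\|x_t\|/2\ \text{ for all }t\le T+1\text{ and }j>p_t\big\}.$$
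On $G$, every link $j\ge p_t+2$ has $\xi_j(x_t)\le0$, so its value and gradient at $x_t$ vanish. Link $p_t+1$ is included in the answer whenever it belongs to the queried summand. Hence the simulated and true runs coincide on $G$.

For a linear-span method, $x_t\in\operatorname{span}(a_0,\dots,a_{p_t})$ by induction, since $\nabla\omega(x)$ is parallel to $x$. So $G$ always holds.

For a general method, condition on the indices $i_1,\dots,i_N$. The event $\{p_t=p\}$, and the point $x_t$ on that event, are determined by $a_0,\dots,a_p$. Given these vectors, each later $a_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N\ge d/2$.

A uniform unit vector $a\in\mathbb R^D$ satisfies $\mathbb P(|\langle a,x\rangle|>\alpha\|x\|)\le2e^{-D\alpha^2/2}$ (Ball, 1997, Lemma 2.2). A union bound gives
$$\mathbb P(G^c)\le2(T+1)Ne^{-d\delta^2/16}\le2nN^2n^{-4}\le1/4.$$

**The counter advances slowly.** Condition on all the $a_j$ and on $i_1,\dots,i_p$. While the counter equals $p$, the queries follow a fixed sequence until they hit $i_{p+1}$. That index is uniform over at least $n/2$ values. Call stage $p$ *short* if the counter moves from $p$ to $p+1$ within $n/16$ queries. Each stage is short with probability at most $1/8$.

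If the counter reaches $N/2$ within $T\le nN/64$ queries, then at least $N/4$ of the first $N/2$ stages are short. By Markov's inequality, this has probability at most $1/4$.

**The error.** With probability at least $1/2$, the event $G$ holds and $p_{T+1}<N/2$. Assume this. If $\|\hat x\|>1$, then $\|\hat x-x^*\|\ge1/2\ge\|x^*\|$. Otherwise $|\langle a_j,\hat x\rangle|\le\delta/2$ for all $j\ge N/2$, and (20) gives
$$\|\hat x-x^*\|^2\ge\frac{\delta^2}4C(N/2)\ge\frac{\delta^2}{32}C(N)\ge\frac{\|x^*\|^2}{32}.\qquad∎$$

*Proof of Theorem 5.1.* By scaling, take $\mu=1$.

We first show that $T>n/3$ in all three parts. Let $f_i(x)=\frac12\|x\|^2$ for all $i$, except that one uniformly random summand has the extra term $\pm nx_1$ with a random sign. Then $L=1$, $\Lambda=d$ and $x^*=\mp e_1$. For parts (ii) and (iii), take $d=1$. An algorithm with $T\le n/3$ misses the special summand with probability at least $2/3$. Its output is then independent of the sign, so it fails with probability at least $1/3$.

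In each case below, let $N$ be the largest even integer not exceeding $N_0$. If $N_0<2$, the bound $T>n/3$ already gives the claim. Otherwise $N\ge N_0/2$, and Proposition E.1 gives $T>nN_0/128$.

(i) Take $\delta^2=64(\log n)/d$ and
$$N_0=\min\Big\{\frac n2,\ \Big(\frac d{1152\log n}\Big)^{1/3},\ \sqrt{\frac L{5+n\delta^2}}\Big\}.$$
By (19), the average is $L$-smooth. The claim follows from $5+n\delta^2=O(n\log n/\min\{n,d\})$.

(ii) Take $N_0=\sqrt{\Lambda/(700\,n\log n)}$, which is at most $n/2$. Let $\delta^2=1/(18N^3)$ and $d=\lceil1152N^3\log n\rceil$. Then $64\log n\le d\delta^2\le65\log n$. The trace bound in (19) is at most $700\,nN^2\log n\le\Lambda$.

(iii) Take $N_0=n^{1/3}$, $\delta^2=1/(18N^3)$ and $d=N+1$. The trace bound in (19) is
$$(N+1)+\frac{(N+1)n}{18N}+3N^3\le5n.\qquad∎$$
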